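\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,mathtools,amsthm}
\usepackage{cite}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Instance-Optimal Goodness-of-Fit Testing Across Disparate Alphabets at Fixed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies how many observations are needed to test whether a discrete distribution on an unknown alphabet agrees, up to permutation, with a given reference or with some member of a given family. One explicit test, based on the frequencies of frequencies, is shown to be instance-optimal in the following sense. If any test designed for the reference or family detects sorted $\ell_1$ distance $\eps$ from $n$ observations, then this test detects distance $\eps+C/\sqrt{\ln n}$ from $Cn$ observations, where $C$ is an absolute constant. For a single reference, the guarantee also holds when the reference is available only through a second sample. The sample size is then evaluated, at fixed $\eps$, for references with $K$ letters and a fixed shape. If the moments of the shape (its rescaled collision probabilities) through order $k$ are finite and characterize it to better than $\eps$, while those through order $k-1$ leave an ambiguity larger than $\eps$, then $\Theta(K^{1-1/k})$ observations are necessary and sufficient. For lognormal shapes, and for Zipf shapes with exponent in $(0,1)$, the answer is $\Theta(K/\ln K)$ for all small fixed $\eps$.
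\end{abstract}

\begin{IEEEkeywords}
goodness-of-fit, label invariance, instance optimality, frequencies of frequencies, Poisson approximation, moment problem.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{S}{amples} that one would like to compare often share no labels. Species from two habitats and words from two languages are familiar examples. What can still be compared is the multiset of probabilities, of which Shannon's entropy \cite{shannon} is the classical summary. Generalized Shannon's Entropy (GSE), the entropy of an escort distribution \cite{zzhang}, extends it to a family of summaries indexed by an order. Zhang \cite{jzhang} asks how many orders determine a distribution on $K$ letters up to permutation. The answer given there is $K-1$, or $s-1$ when there are $s$ distinct probabilities with known multiplicities. The intended application is goodness-of-fit testing across disparate alphabets.

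A characterization by exact values does not say how much data such a test requires. Several parts of that question have been answered. Gao \cite{gao} constructs asymptotically chi-squared tests for a fixed alphabet. Uniformity on an unknown set of $K$ letters can be tested at fixed accuracy with $\Theta(K^{2/3})$ observations \cite{batucanonne}, and the sharp dependence on the accuracy is known \cite{dks}. The multiset of any distribution on $K$ letters can be learned to fixed accuracy from $O(K/\ln K)$ observations, which is optimal in the worst case \cite{unseen,hjw}. There are also general methods with worst-case guarantees for estimating label-invariant functionals \cite{linear,pml,polywu}. Canonne and Wimmer \cite{cw} treat a different problem, in which the unknown distribution is promised to be a permutation of the reference.

The closest general result is the canonical tester of P.~Valiant \cite{pvaliant}. It applies to label-invariant functionals that satisfy a continuity condition, and it is optimal up to a factor $2^{O(\sqrt{\ln K})}$ when both hypotheses are perturbed slightly. Perturbing the null hypothesis changes a goodness-of-fit problem substantially. For a uniform reference, a fixed small tolerance raises the cost to order $K/\ln K$ \cite{linear}.

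When labels are available, the cost of testing is understood for each individual reference \cite{vvidentity,tilt}. This suggests the corresponding question without labels. What is the cost for a given reference, and can a single test attain it for all references? The results of this article are as follows. Distance means $\ell_1$ distance between sorted probability vectors, and the alphabet of the sampled distribution is unrestricted.

\begin{itemize}
\item[(i)] (\textbf{Instance Optimality}) For every reference, and more generally for every family of references, one explicit test with $O(n)$ observations detects every distance that the best test detects with $n$ observations, up to an additive $O(1/\sqrt{\ln n})$. The constants are absolute. For a single reference with all probabilities at most $1/n$, the loss in distance is also bounded by a constant factor plus $O(n^{-1/2})$.
\item[(ii)] (\textbf{Two Samples}) For a single reference, the same guarantees hold when the reference is unknown and is only sampled. This contrasts with the labeled problem, whose worst-case cost at fixed accuracy rises from $K^{1/2}$ to $K^{2/3}$ \cite{cdvv}.
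\item[(iii)] (\textbf{Orders and Observations}) For references with $K$ letters and a fixed shape, the cost at fixed accuracy $\eps$ is $\Theta(K^{1-1/k})$. Here $k$ is the least integer such that the moments of the shape through order $k$ are finite and characterize it within $\eps$. The statement assumes that such a $k$ exists and excludes a countable set of threshold values of $\eps$.
\item[(iv)] (\textbf{Indeterminate Shapes}) If the shape has all moments finite, then a power of $K$ can be saved at every fixed accuracy exactly when an associated Stieltjes moment problem is determinate. Under Krein's condition on the density of the shape, the cost is $\Theta(K/\ln K)$ for all small fixed $\eps$.
\end{itemize}

Several ideas in the proofs come from earlier work. Fractional histograms consistent with the observed frequencies of frequencies appear in \cite{efron,unseen}. Moduli of continuity describe minimax rates in \cite{donoho,polywu}. Moment matching and Poisson approximation give lower bounds in \cite{rrss,pvaliant}. The new ingredient is a random exchange of letters whose rate decays exponentially with their probability. It makes Poisson approximation available for an arbitrary reference, without altering the reference and without a bound on its largest probability.

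Section \ref{sec:prelim} sets up the notation and defines the test. Section \ref{sec:main} states Theorems \ref{thm:main} and \ref{thm:shape}. The first is proved in Sections \ref{subsec:i}--\ref{subsec:iv}, with the central argument in Section \ref{subsec:ii}. The second is proved in Sections \ref{subsec:shape-i}--\ref{subsec:shape-iii}. Section \ref{sec:conclusion} describes what remains open.

\section{Preliminaries, Notation, and Background}
\label{sec:prelim}

All distributions are on finite or countably infinite alphabets. The letter $C$ denotes an absolute constant that may change from line to line. No constant has been optimized. Write $\pi_k(x)=e^{-x}x^k/k!$ and $x_+=\max(x,0)$.

\begin{definition}[Histogram and sorted distance]
A \emph{histogram} is a measure $\nu$ on $(0,\infty)$ with $\int y\,d\nu(y)=1$. The histogram of a distribution $p$ is $\nu_p=\sum_{i:p_i>0}\delta_{p_i}$. If $\Delta$ is a difference of two measures with finite first moments, put
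\begin{equation}\label{eq:norm}
\|\Delta\|=\int_0^\infty|\Delta(u,\infty)|\,du
=\sup\Big\{\int f\,d\Delta:\ f(0)=0,\ f\text{ is 1-Lipschitz}\Big\}.
\end{equation}
The \emph{sorted distance} is $d(p,q)=\|\nu_p-\nu_q\|$. For a nonempty family $\cP$ of distributions, put $d(\nu,\cP)=\inf_{p\in\cP}\|\nu-\nu_p\|$ and $d(q,\cP)=d(\nu_q,\cP)$.
\end{definition}

The two expressions in \eqref{eq:norm} agree because $\int f\,d\Delta=\int f'(u)\Delta(u,\infty)\,du$. Computing the area between two staircases in both directions gives $d(p,q)=\sum_i|p_i^\downarrow-q_i^\downarrow|$, where the vectors are sorted decreasingly and padded with zeros. Thus $d(p,q)=0$ means equality up to relabeling. One always has $\|\Delta\|\le\int y\,d|\Delta|$. If $\Delta$ is a difference of two histograms, then $\int\Delta(u,\infty)\,du=0$, and so
\begin{equation}\label{eq:half}
\|\Delta\|=2\int_0^\infty\Delta(u,\infty)_+\,du .
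\end{equation}

\begin{definition}[Profile]
The \emph{profile} of a sample is $\Phi=(\Phi_k)_{k\ge1}$, where $\Phi_k$ is the number of letters seen exactly $k$ times. The \emph{expected profile} of a histogram $\nu$ at size $N$ is
\[
\phi^N_k(\nu)=\int\pi_k(Ny)\,d\nu(y),\qquad k\ge1 .
\]
Write $\phi^N(p)$ for $\phi^N(\nu_p)$. Note that $\sum_kk\phi_k^N(\nu)=N$.
\end{definition}

In a sample of $\Poi(N)$ observations from $p$, the letter counts are independent $\Poi(Np_i)$ variables, and $\E\Phi=\phi^N(p)$.

\begin{definition}[Testing radius]
A \emph{test with $n$ observations} is a possibly randomized function of the profile of $n$ independent draws from an unknown $q$. It \emph{has radius $\eps$ for $\cP$} if it accepts with probability at least $2/3$ whenever $q\in\cP$, and rejects with probability at least $2/3$ whenever $d(q,\cP)>\eps$. Let $\eps_n^*(\cP)$ be the infimum of the radii attainable with $n$ observations. Let $n^*(\cP,\eps)$ be the least $n$ with which radius $\eps$ is attainable. A single reference $p$ is identified with the family $\{p\}$.
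\end{definition}

\begin{remark}
Using only the profile loses nothing among rules that are valid for every labeling. Given the profile, attach independent uniform labels from $[0,1]$ to the observed letters and order the observations at random. The result is a sample from a random relabeling of $q$. In the same way, the profile of a subsample can be simulated from the profile of the sample, so $\eps_n^*$ is nonincreasing in $n$.
\end{remark}

For nonnegative sequences $\phi$ and $\psi$, write $\bar\phi_k=\sum_{j\ge k}\phi_j$ and define the metrics
\[
D(\phi,\psi)=\Big(\sum_{k\ge1}\frac{(\sqrt{\phi_k}-\sqrt{\psi_k})^2}{k^2}\Big)^{1/2},\qquad
L(\phi,\psi)=\sum_{k\ge1}|\bar\phi_k-\bar\psi_k|,\qquad
T_N=D+N^{-3/4}L .
\]
Here $D^2$ is a weighted Freeman--Tukey statistic \cite{ft}. For two observed profiles, $L$ is the $\ell_1$ distance between the sorted vectors of counts.

\begin{definition}[Profile tests]\label{def:test}
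Given $2N$ observations from a source, draw an independent $\Poi(N)$ number and keep that many of them. Reject if the number exceeds $2N$. Otherwise let $\Phi$ be the profile of the observations kept.
\begin{enumerate}
\item The \emph{one-sample profile test} for $\cP$ accepts when $\inf_{p\in\cP}T_N(\Phi,\phi^N(p))\le60$.
\item The \emph{two-sample profile test} forms profiles $\Phi$ and $\Psi$ in this way from two sources, and accepts when $T_N(\Phi,\Psi)\le120$.
\end{enumerate}
\end{definition}

\begin{definition}[Profile modulus]
A histogram $\nu$ is \emph{compatible with $p$ at size $N$} if $T_N(\phi^N(\nu),\phi^N(p))\le240$. Put
\[
\omega_N(\cP)=\sup\big\{d(\nu,\cP):\ \nu\text{ is compatible with some }p\in\cP\text{ at size }N\big\}.
\]
\end{definition}

\begin{definition}[Shape and ambiguity]\label{def:shape}
A \emph{shape} is a probability measure $\mu$ on $(0,\infty)$ with mean $1$. Let $F$ be the nonincreasing function on $(0,1)$ whose law under Lebesgue measure is $\mu$. The reference with $K$ letters and shape $\mu$ is
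\[
p^{[K]}_i=\int_{(i-1)/K}^{i/K}F(t)\,dt,\qquad i=1,\dots,K .
\]
If $\mu$ has a finite $k$th moment, its \emph{ambiguity at order $k$} is
\[
r_k(\mu)=\sup\Big\{\|\mu'-\mu\|:\ \mu'\text{ is a histogram and }\int z^j\,d\mu'=\int z^j\,d\mu\text{ for }1\le j\le k\Big\}.
\]
\end{definition}

\begin{remark}
Let $S_p(m)=\sum_ip_i^m$. For an integer $j$, this is the probability that $j$ draws all coincide, and $K^{j-1}S_{p^{[K]}}(j)\to\int z^j\,d\mu$. On a finite alphabet, the GSE of order $m$ is $H^{(m)}(p)=-m^2\frac{d}{dm}\big(m^{-1}\ln S_p(m)\big)$. Hence
\[
\ln S_p(j)=-j\int_1^jH^{(m)}(p)\,m^{-2}\,dm .
\]
So $r_k$ measures, in the large-alphabet limit, how well $k-1$ weighted averages of GSE characterize a distribution. No result of \cite{jzhang} is used in the proofs below.
\end{remark}

Two facts about total variation distance are needed. If $X$ is a sum of independent Bernoulli variables with success probabilities $\theta_i$ and $\Lambda=\sum_i\theta_i<\infty$, then Theorem 1 of Barbour and Hall \cite{bh} gives
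\begin{equation}\label{eq:BH}
\dTV\big(\mathcal L(X),\Poi(\Lambda)\big)\le\sup_i\theta_i .
\end{equation}
The case of a countable sum follows by taking limits. Next, the Hellinger affinity of $\Poi(a)$ and $\Poi(b)$ is $e^{-(\sqrt a-\sqrt b)^2/2}$, so
\begin{equation}\label{eq:PoiTV}
\dTV\big(\Poi(a),\Poi(b)\big)\le\big(1-e^{-(\sqrt a-\sqrt b)^2}\big)^{1/2}\le|\sqrt a-\sqrt b| .
\end{equation}

\section{Main Results}
\label{sec:main}

\begin{theorem}[Instance Optimality of the Profile Tests]\label{thm:main}
There are absolute constants $C_0\in\mathbb N$ and $C$ for which the following statements hold. Let $\cP$ be any nonempty family of distributions, let $p$ and $q$ be any distributions, and let $n\ge2$ and $N\ge15$ be integers.
\begin{itemize}
\item[(i)] (Sufficient Condition) The one-sample profile test with $2N$ observations has radius $\omega_N(\cP)$ for $\cP$. The two-sample test with $2N$ observations from each of $p$ and $q$ accepts with probability at least $2/3$ if $d(p,q)=0$. It rejects with probability at least $2/3$ if $d(p,q)>\min\{\omega_N(p),\omega_N(q)\}$.
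\item[(ii)] (Necessary Condition)
\[
\omega_{C_0n}(\cP)\le\eps_n^*(\cP)+\frac{C}{\sqrt{\ln n}} .
\]
\item[(iii)] (Undersampled References)
\[
\omega_{C_0n}(p)\le C\big(\eps_n^*(p)+n^{-1/2}\big)+4\sum_i\Big(p_i-\frac1n\Big)_+ .
\]
\item[(iv)] (Prescribed Slack) Let $0<\delta<1$. A variant of the one-sample profile test, which computes $D$ and $L$ from samples of different sizes, has radius $\eps_n^*(\cP)+\delta$ for $\cP$ and uses at most
\[
C\Big(n+\frac{n}{\delta^2\ln n}+\delta^{-8}\Big)
\]
observations.
\end{itemize}
\end{theorem}

\begin{remark}
By (i) and (ii), for every $\delta>0$ the one-sample profile test attains radius $\eps+\delta$ with at most $2C_0\,n^*(\cP,\eps)+C_\delta$ observations, where $C_\delta$ depends only on $\delta$. For a single reference, the two-sample test does the same. The family $\cP$ need not be convex or have bounded support size. It may be a parametric model, a multiplicity class, or a ball around a reference.
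\end{remark}

\begin{theorem}[Sample Size for a Fixed Shape]\label{thm:shape}
Fix a shape $\mu$ and $0<\eps<2$, and let $K\to\infty$. The implied constants may depend on $\mu$, $\eps$ and $k$.
\begin{itemize}
\item[(i)] (Finite Order) Let $k\ge2$, and suppose that $\mu$ has a finite $k$th moment. If $\eps>r_k(\mu)$, then $n^*(p^{[K]},\eps)=O(K^{1-1/k})$. If $\eps<r_{k-1}(\mu)$, then $n^*(p^{[K]},\eps)=\Omega(K^{1-1/k})$. In particular,
\[
n^*(p^{[K]},\eps)=\Theta(K^{1-1/k})\qquad\text{when }r_k(\mu)<\eps<r_{k-1}(\mu).
\]
\item[(ii)] (Determinacy) Suppose that all moments of $\mu$ are finite. Then the following are equivalent: for every $\eps\in(0,2)$ there is $c>0$ with $n^*(p^{[K]},\eps)=O(K^{1-c})$; and $z\,d\mu(z)$ is the only probability measure on $[0,\infty)$ with its sequence of moments.
\item[(iii)] (Krein's Condition) For every shape, $n^*(p^{[K]},\eps)=O(K/\ln K)$. Suppose that $\mu$ has a density $\varrho$ such that, for some $a\ge0$,
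\begin{equation}\label{eq:krein}
\int_0^\infty\frac{\ln\varrho(a+t^2)}{1+t^2}\,dt>-\infty .
\end{equation}
Then there is $\eps_0(\mu)>0$ such that $n^*(p^{[K]},\eps)=\Theta(K/\ln K)$ for every $\eps<\eps_0(\mu)$.
\end{itemize}
All the upper bounds are attained by both profile tests.
\end{theorem}

\begin{remark}
~
\begin{enumerate}
\item Bounded shapes and gamma shapes have a finite exponential moment, so they satisfy the conditions in (ii).
\item Lognormal shapes satisfy \eqref{eq:krein}. So do the Zipf shapes $F(t)=(1-\alpha)t^{-\alpha}$ with $0<\alpha<1$. For these references, testing at small fixed accuracy takes the same order of observations as learning an arbitrary multiset of $K$ probabilities. The order $K/\ln K$ of the upper bound is due to \cite{unseen}.
\item The sample size jumps by a power of $K$ when $\eps$ crosses a threshold $r_k(\mu)\in(0,2)$ between two ranges covered by (i). A comparison that lost a constant factor in the radius would therefore not identify the exponent.
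\end{enumerate}
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}(i): The radius of the profile tests}
\label{subsec:i}

\begin{lemma}\label{lem:noise}
Let $\Phi$ be the profile of $\Poi(N)$ observations from any distribution $q$, where $N\ge1$. Then $\E\,T_N(\Phi,\phi^N(q))\le6$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Write $\phi=\phi^N(q)$. Each $\Phi_k$ is a sum of independent indicators, so
\[
\E(\sqrt{\Phi_k}-\sqrt{\phi_k})^2\le\Var(\Phi_k)/\phi_k\le1 .
\]
Hence $\E D(\Phi,\phi)\le\pi/\sqrt6$.

To bound $L$, put $B=\sqrt N$ and split the letters according to their mean count $x=Nq_i$. Let $X$ and $X'$ be independent $\Poi(x)$ variables. A letter with $x>B$ contributes to $\E L$ at most
\[
\sum_{k\ge1}\E\big|\mathbf 1\{X\ge k\}-\Pr(X\ge k)\big|\le\E|X-X'|\le\sqrt{2x}\le x\sqrt{2/B}.
\]
These letters contribute at most $\sqrt2\,N^{3/4}$ in total.

For a letter with $x\le B$,
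\[
\sum_{k\ge1}(B+k)^2\Pr(X\ge k)\le\E\big[X(B+X)^2\big]=x\big((B+1+x)^2+x\big)\le10B^2x .
\]
Let $c_k$ be the expected number of such letters seen at least $k$ times. The variance of this number is at most $c_k$. By the Cauchy--Schwarz inequality, these letters contribute at most
\[
\sum_k\sqrt{c_k}\le\Big(\sum_k(B+k)^{-2}\Big)^{1/2}\Big(\sum_k(B+k)^2c_k\Big)^{1/2}\le\sqrt{10BN}=\sqrt{10}\,N^{3/4}.
\]
Finally, $\pi/\sqrt6+\sqrt2+\sqrt{10}<6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
By Chebyshev's inequality, a $\Poi(N)$ number exceeds $2N$ with probability at most $1/N$. By Lemma \ref{lem:noise} and Markov's inequality, a Poisson sample from $q$ has $T_N(\Phi,\phi^N(q))>60$ with probability at most $1/10$. For each source, both events are avoided with probability at least $1-1/15-1/10=5/6$. Suppose they are avoided.

If $q\in\cP$, the one-sample test accepts. If it accepts, the triangle inequality shows that $\nu_q$ is compatible with some $p\in\cP$, and so $d(q,\cP)\le\omega_N(\cP)$.

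If $d(p,q)=0$, the two expected profiles coincide and the two-sample test accepts. If that test accepts, then $T_N(\phi^N(p),\phi^N(q))\le60+120+60=240$. Therefore $d(p,q)\le\min\{\omega_N(p),\omega_N(q)\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii): A lower bound for every test}
\label{subsec:ii}

Let $C_0$ be a large integer, to be fixed in Step (1), and put
\begin{equation}\label{eq:params}
N=C_0n,\qquad n'=100n,\qquad M=N-n',\qquad w(y)=e^{-My}.
\end{equation}
For a distribution $p$ and a histogram $\nu$, define the measure
\begin{equation}\label{eq:hybrid}
\tilde\nu=(1-w)\,\nu_p+w\,\nu .
\end{equation}
It follows $\nu$ on light letters and $\nu_p$ on heavy letters. The proof has two steps.

\begin{enumerate}
\item Subsection \ref{step1} shows that a bound on $D$ prevents any test with $n$ observations from separating $p$ from the distributions near $\tilde\nu$.
\item Subsection \ref{step2} shows that a bound on $L$ forces $\tilde\nu$ to be close to $\nu$.
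\end{enumerate}

\subsubsection{Proof of Step (1): A random exchange of letters cannot be detected}\label{step1}
~

\begin{proposition}\label{prop:exchange}
The absolute constant $C_0$ can be chosen so that the following holds for all $n\ge1$. If $p\in\cP$ and $\nu$ is a histogram with $D(\phi^N(p),\phi^N(\nu))\le240$, then
\[
d(\tilde\nu,\cP)\le\eps_n^*(\cP)+n^{-1/2}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:exchange}]
Write $\phi_k=\phi_k^N(p)$ and $\psi_k=\phi_k^N(\nu)$. Put $\eta=n'/N$ and $\gamma=n'/M$, so that $\eta\le\gamma=100/(C_0-100)$. Choose $C_0>6160^2$ so large that
\begin{equation}\label{eq:C0}
\sum_{k\ge1}(2+240k)\gamma^{k/2}\le0.1 .
\end{equation}
The hypothesis and the definition of $w$ give
\begin{equation}\label{eq:basic}
|\sqrt{\phi_k}-\sqrt{\psi_k}|\le240k,\qquad w(y)\,\pi_k(n'y)=\eta^k\pi_k(Ny).
\end{equation}

\emph{The exchange.} Mark each letter $i$ of $p$ independently with probability $w(p_i)$, and delete the marked letters. Independently, add new letters whose weights are the points of a Poisson process with intensity $w\,d\nu$. Let $\hat\nu$ be the counting measure of the resulting weights, and let $Z=\int y\,d\hat\nu$ be their sum. Then $\E\hat\nu=\tilde\nu$. When $Z>0$, let $\hat q$ be the distribution obtained by dividing every weight by $Z$.

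\emph{The distribution $\hat q$ is close to $\tilde\nu$.} The variance of $\hat\nu(u,\infty)$ is at most $e^{-Mu}(\nu_p+\nu)(u,\infty)$. By the Cauchy--Schwarz inequality,
\[
\E\|\hat\nu-\tilde\nu\|\le\int_0^\infty e^{-Mu/2}\sqrt{(\nu_p+\nu)(u,\infty)}\,du\le\sqrt{2/M}\le2/\sqrt N .
\]
So the event $\mathcal G=\{\|\hat\nu-\tilde\nu\|\le200/\sqrt N\}$ has probability at least $0.99$.

By \eqref{eq:basic}, $y\,w(y)=N^{-1}\sum_kk\eta^{k-1}\pi_k(Ny)$. Since $\phi_k,\psi_k\le N$, one also has $|\phi_k-\psi_k|\le480k\sqrt N$. As $\eta\le1/2$,
\[
\Big|\int y\,d\tilde\nu-1\Big|=\frac1N\Big|\sum_kk\eta^{k-1}(\psi_k-\phi_k)\Big|
\le\frac{480}{\sqrt N}\sum_kk^2\eta^{k-1}\le\frac{5760}{\sqrt N}.
\]
On $\mathcal G$, therefore, $|Z-1|\le5960/\sqrt N<1$. Normalization moves the weights by a total of $|Z-1|$. Hence
\begin{equation}\label{eq:close}
\|\nu_{\hat q}-\tilde\nu\|\le6160/\sqrt N\le n^{-1/2}\qquad\text{on }\mathcal G .
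\end{equation}

\emph{The profiles are close in law.} Give every letter, whether unmarked, marked or new, an independent Poisson count with mean $n'$ times its weight. Let $U$, $X$ and $Y$ be the profiles of these three groups. The profile before the exchange is $U+X$, and the profile after it is $U+Y$. By the marking theorem for Poisson processes and \eqref{eq:basic}, the $Y_k$ are independent $\Poi(\eta^k\psi_k)$ variables. They are independent of the marks and counts of the original letters.

Reveal the original letters in stages. At stage $0$, reveal the unmarked letters with a positive count, together with their counts. At stage $k\ge1$, reveal the marked letters with count $k$. Let $\mathcal F_k$ be the information available after stage $k$. It determines $U,X_1,\dots,X_k$.

Let $I_{ik}$ indicate that letter $i$ is still hidden just before stage $k$, and put $h_{ik}=\E I_{ik}$. A letter with count zero is never revealed, so $h_{ik}\ge e^{-n'p_i}$. The letters are independent, and $\mathcal F_{k-1}$ consists of separate information about each of them. Given $\mathcal F_{k-1}$, the variable $X_k$ is therefore a sum of independent Bernoulli variables, one for each hidden letter. Their success probabilities are
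\begin{equation}\label{eq:theta}
\theta_{ik}=\frac{w(p_i)\pi_k(n'p_i)}{h_{ik}}\le e^{-Mp_i}\frac{(n'p_i)^k}{k!}=\gamma^k\pi_k(Mp_i)\le\gamma^k .
\end{equation}
This bound holds however large $p_i$ is.

The conditional mean of $X_k$ is $\Lambda_k=\sum_iI_{ik}\theta_{ik}$. By \eqref{eq:basic} and \eqref{eq:theta},
\[
\E\Lambda_k=\eta^k\phi_k,\qquad\Var(\Lambda_k)\le\sum_ih_{ik}\theta_{ik}^2\le\gamma^k\,\E\Lambda_k .
\]
Consequently $\E|\sqrt{\Lambda_k}-\sqrt{\E\Lambda_k}|\le(\Var(\Lambda_k)/\E\Lambda_k)^{1/2}\le\gamma^{k/2}$. Combining \eqref{eq:BH}, \eqref{eq:PoiTV} and \eqref{eq:basic} gives
\begin{equation}\label{eq:stage}
\E\,\dTV\big(\mathcal L(X_k\mid\mathcal F_{k-1}),\Poi(\eta^k\psi_k)\big)\le\gamma^k+\gamma^{k/2}+240k\,\eta^{k/2}.
\end{equation}

Consider the sequences $V^{(k)}=(U,X_1,\dots,X_k,Y_{k+1},Y_{k+2},\dots)$. The total variation distance between the laws of $V^{(k-1)}$ and $V^{(k)}$ is at most the left side of \eqref{eq:stage}. Both $X$ and $Y$ have finitely many nonzero entries almost surely, so $\Pr(V^{(k)}\ne(U,X))\to0$. Summing \eqref{eq:stage} and using \eqref{eq:C0} yields
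\begin{equation}\label{eq:TV}
\dTV\big(\mathcal L(U+X),\mathcal L(U+Y)\big)\le0.1 .
\end{equation}

\emph{The consequence for tests.} Suppose that a test with $n$ observations has radius $\eps$ for $\cP$, and that $d(\tilde\nu,\cP)>\eps+n^{-1/2}$. Apply the following rule to a profile. If it contains fewer than $n$ observations, reject. Otherwise run the test on a uniformly chosen subsample of size $n$.

The profile $U+X$ comes from $\Poi(100n)$ draws from $p$. By Chebyshev's inequality, it contains fewer than $n$ observations with probability below $0.02$. So the rule accepts it with probability at least $0.98\cdot\frac23>0.65$.

Given the new weights, $U+Y$ comes from $\Poi(n'Z)$ draws from $\hat q$. On $\mathcal G$, \eqref{eq:close} gives $d(\hat q,\cP)>\eps$. So the rule accepts $U+Y$ with probability at most $\frac13+0.01<0.35$. This contradicts \eqref{eq:TV}. Taking the infimum over attainable radii $\eps$ completes the proof.
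\end{proof}

\subsubsection{Proof of Step (2): The heavy letters are determined by the profile}\label{step2}
~\\
Lemma \ref{lem:heavy} is an approximation result of the kind used to estimate sorted distributions in \cite{unseen,hjw}. It is proved here by converting a Poisson count into a Gaussian observation, through the classical mixture representation of the noncentral chi-squared law.

\begin{lemma}\label{lem:heavy}
Let $N\ge2$ and $\tau>0$ be arbitrary. Let $\nu$ and $\nu'$ be histograms with $L(\phi^N(\nu),\phi^N(\nu'))\le240N^{3/4}$. If $f$ is Lipschitz, $f(0)=0$ and $|f'(y)|\le\min(1,y/\tau)$ almost everywhere, then
\[
\Big|\int f\,d(\nu-\nu')\Big|\le\frac{C}{\sqrt{N\tau\ln N}}+CN^{-1/8}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:heavy}]
Put $A=N\tau$. Define a continuous even function on $\mathbb R$ by $G(0)=0$ and $G(u)=f(y)/y$ with $y=u^2/N$. Then $|G|\le1$, and $G'(u)=2u^{-1}(f'(y)-f(y)/y)$. Hence
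\begin{equation}\label{eq:G}
|G'(u)|\le\frac4{|u|}\min\Big(1,\frac{u^2}{A}\Big)\le4\min\big(|u|^{-1},A^{-1/2}\big).
\end{equation}

Fix a smooth, real, even function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. For $b\ge1$, let $\kappa_0$ and $\kappa$ be the functions with Fourier transforms $\chi(\xi/b)$ and $\chi(\xi/b)e^{\xi^2/4}$. Then $\int\kappa_0=1$ and $\int|u\,\kappa_0(u)|\,du\le C/b$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\int(1+|u|)|\kappa(u)|\,du\le C\big(\|\hat\kappa\|_2+\|\hat\kappa''\|_2\big)\le Ce^{b^2}.
\]
Let $J=G*\kappa$, which is even. From \eqref{eq:G} and $1+|u|\le(1+|u-v|)(1+|v|)$, it follows that
\[
|J(u)|\le B,\qquad|J'(u)|\le\frac{B}{1+|u|},\qquad\text{where }B=Ce^{b^2}(1+A^{-1/2}).
\]

Let $\Gamma_s$ denote a gamma variable with shape $s$ and scale $1$. Let $X\sim\Poi(x)$, and let $W$ be normal with mean $0$ and variance $1/2$. Then $\Gamma_{X+1/2}$ and $(\sqrt x+W)^2$ have the same law, since both have Laplace transform $(1+t)^{-1/2}e^{-xt/(1+t)}$. Define $a_k=\E J(\sqrt{\Gamma_{k+1/2}})$ for $k\ge0$. Because $\E e^{i\xi W}=e^{-\xi^2/4}$,
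\[
\E a_X=\E J(\sqrt x+W)=(G*\kappa_0)(\sqrt x).
\]
By \eqref{eq:G}, this differs from $G(\sqrt x)$ by at most $C/(b\sqrt A)$. Put $h(0)=0$ and $h(k)=ka_{k-1}$. Then $\E h(X)=x\,\E a_X$, so taking $x=Ny$ gives
\begin{equation}\label{eq:bias}
\Big|\sum_kh(k)\pi_k(Ny)-Nf(y)\Big|\le\frac{CNy}{b\sqrt A}.
\end{equation}

The increments of $h$ are bounded. To see this, realize $\Gamma_{k+1/2}$ as $\Gamma_{k-1/2}$ plus an independent exponential variable. Since $|J'(u)|\le B/u$ for $u>0$,
\[
|a_k-a_{k-1}|\le\frac B2\,\E\big[\ln\Gamma_{k+1/2}-\ln\Gamma_{k-1/2}\big]=\frac{B}{2k-1}\qquad(k\ge1).
\]
Thus $|h(k+1)-h(k)|=|a_k+k(a_k-a_{k-1})|\le2B$ for $k\ge1$, and $|h(1)-h(0)|\le B$.

Integrate \eqref{eq:bias} against $\nu$ and $\nu'$, and sum by parts. This gives
\[
\Big|\int f\,d(\nu-\nu')\Big|\le\frac{C}{b\sqrt A}+\frac{2B}{N}L(\phi^N(\nu),\phi^N(\nu'))
\le\frac{C}{b\sqrt A}+Ce^{b^2}(1+A^{-1/2})N^{-1/4}.
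\]
Take $b^2=1+\frac18\ln N$, and use $N^{-1/8}\le C/\sqrt{\ln N}$ in the term containing $A^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $\nu$ be compatible with $p\in\cP$ at size $N=C_0n$. By \eqref{eq:hybrid}, $\tilde\nu-\nu=(1-w)(\nu_p-\nu)$. If $f$ is 1-Lipschitz and $f(0)=0$, then
\begin{equation}\label{eq:window}
\big|\big(f(1-w)\big)'(y)\big|\le1-e^{-My}+Mye^{-My}\le2\min(1,Ny).
\end{equation}
Lemma \ref{lem:heavy} with $\tau=1/N$ therefore gives $\|\tilde\nu-\nu\|\le C/\sqrt{\ln N}$. By Proposition \ref{prop:exchange},
\[
d(\nu,\cP)\le d(\tilde\nu,\cP)+\|\tilde\nu-\nu\|\le\eps_n^*(\cP)+n^{-1/2}+\frac{C}{\sqrt{\ln N}} .
\]
Taking the supremum over $\nu$ proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(iii): Undersampled references}
\label{subsec:iii}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Keep the notation \eqref{eq:params}. Let $\nu$ be compatible with $p$ at size $N$. Put $\Delta=\nu_p-\nu$, $\tau=1/n$ and $R=\sum_i(p_i-\tau)_+$. Since $\nu_p-\tilde\nu=w\Delta$, Proposition \ref{prop:exchange} gives
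\begin{equation}\label{eq:wDelta}
\|w\Delta\|\le\eps_n^*(p)+n^{-1/2}.
\end{equation}

Let $f(y)=\int_0^{\min(y,\tau)}\mathbf 1\{\Delta(u,\infty)>0\}\,du$. By \eqref{eq:half},
\[
\tfrac12\|\Delta\|\le\int f\,d\Delta+\int_\tau^\infty\nu_p(u,\infty)\,du=\int f\,d\Delta+R .
\]
Now let $g(y)=\big(f(y)-(y-\tau)_+\big)_+$. Since $0\le f-g\le(y-\tau)_+$, one has $\int f\,d\Delta\le\int g\,d\Delta+R$.

The function $g$ is 1-Lipschitz, takes values in $[0,\tau]$, and vanishes at $0$ and on $[2\tau,\infty)$. As $M\tau\le C_0$, the function $g/w$ has Lipschitz constant at most $(1+C_0)e^{2C_0}$. Hence $\int g\,d\Delta\le C\|w\Delta\|$, and so $\|\Delta\|\le C\|w\Delta\|+4R$. Together with \eqref{eq:wDelta}, this proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(iv): Prescribed slack}
\label{subsec:iv}

\begin{proof}[Proof of Theorem \ref{thm:main}(iv)]
If $n<9\delta^{-2}$, replace $n$ by $\lceil9\delta^{-2}\rceil$. This does not increase $\eps_n^*$, and the extra cost is absorbed by the term $\delta^{-8}$. Keep the notation \eqref{eq:params}, and put
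\[
N'=\Big\lceil C'\Big(n+\frac{n}{\delta^2\ln n}+\delta^{-8}\Big)\Big\rceil
\]
with a large absolute constant $C'$. Form profiles $\Phi$ and $\Phi'$ at sizes $N$ and $N'$ as in Definition \ref{def:test}. Accept when
\[
\inf_{p\in\cP}\Big[D(\Phi,\phi^N(p))+(N')^{-3/4}L(\Phi',\phi^{N'}(p))\Big]\le60 .
\]

The proof of Lemma \ref{lem:noise} bounds the two terms separately, so the argument of Section \ref{subsec:i} applies. Outside an event of probability at most $1/3$, the test accepts when $q\in\cP$. Outside the same event, acceptance implies that some $p\in\cP$ satisfies
\[
D(\phi^N(p),\phi^N(q))\le240,\qquad L(\phi^{N'}(p),\phi^{N'}(q))\le240(N')^{3/4}.
\]
Apply Proposition \ref{prop:exchange} with $\nu=\nu_q$. Then apply \eqref{eq:window} and Lemma \ref{lem:heavy} at size $N'$ with $\tau=1/N$. The result is
\[
d(q,\cP)\le\eps_n^*(\cP)+n^{-1/2}+C\sqrt{\frac{N}{N'\ln N'}}+C(N')^{-1/8}.
\]
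Each of the last three terms is at most $\delta/3$ when $C'$ is large enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm:shape}(i): The exponent $1-1/k$}
\label{subsec:shape-i}

For a histogram $\zeta$, let $\zeta^{[K]}$ be $K$ times the image of $\zeta$ under $z\mapsto z/K$. This operation is a bijection of the set of histograms and preserves distances. Moreover,
\begin{equation}\label{eq:scaled}
\phi_j^N(\zeta^{[K]})=K\int\pi_j(\lambda z)\,d\zeta(z),\qquad\lambda=N/K .
\end{equation}
Lemma \ref{lem:round} compares $p^{[K]}$ with $\mu^{[K]}$, and Lemma \ref{lem:lower} specializes Proposition \ref{prop:exchange} to a fixed shape. Lemma \ref{lem:moment} supplies the required facts about moments.

\begin{lemma}\label{lem:round}
One has $\|\nu_{p^{[K]}}-\mu^{[K]}\|\to0$ as $K\to\infty$. For all $K$ and $N$, $D(\phi^N(p^{[K]}),\phi^N(\mu^{[K]}))\le2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:round}]
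Let $F_K$ be the step function obtained by averaging $F$ over each interval $((i-1)/K,i/K)$. By \eqref{eq:norm}, the first distance is at most $\int_0^1|F_K-F|$, which tends to zero.

Since $F$ is monotone, the number of $i$ with $Kp_i^{[K]}>z$ differs from $K\mu(z,\infty)$ by at most $1$. For $j\ge1$, the function $y\mapsto\pi_j(Ny)$ vanishes at $0$ and has total variation at most $2$. So corresponding entries of the two expected profiles differ by at most $2$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, it follows that $D^2\le2\sum_jj^{-2}<4$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\zeta$ be a fixed histogram with $\|\zeta-\mu\|>\eps$. Let $n=n_K$ satisfy $n\to\infty$ and $n/K\to0$, and put $\lambda=C_0n/K$. Suppose that, for all large $K$,
\begin{equation}\label{eq:criterion}
K\sum_{j\ge1}\Big|\int\pi_j(\lambda z)\,d(\zeta-\mu)(z)\Big|\le1 .
\end{equation}
Then $n^*(p^{[K]},\eps)>n$ for all large $K$.
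\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Use the notation \eqref{eq:params}, and write $p=p^{[K]}$. By \eqref{eq:scaled}, \eqref{eq:criterion} and Lemma \ref{lem:round}, $D(\phi^N(p),\phi^N(\zeta^{[K]}))\le3$. Proposition \ref{prop:exchange} gives
\[
\eps_n^*(p)\ge\|w(\zeta^{[K]}-\nu_p)\|-n^{-1/2}.
\]
Multiplication by $w$ does not increase the norm \eqref{eq:norm}, because $|(fw)'|\le(1+My)e^{-My}\le1$ for each $f$ admitted there. Hence
\[
\|w(\zeta^{[K]}-\nu_p)\|\ge\|\zeta-\mu\|-\int z(1-e^{-\lambda z})\,d(\zeta+\mu)-\|\mu^{[K]}-\nu_p\| .
\]
The last two terms tend to zero, by dominated convergence and Lemma \ref{lem:round}. So $\eps_n^*(p)>\eps$ for all large $K$.
\end{proof}

The following observation will be used twice. Let $\mu_l$ be measures on $(0,\infty)$ with finite first moments. Then
\begin{equation}\label{eq:scheffe}
z\,d\mu_l\to z\,d\mu\ \text{ weakly on }[0,\infty)\quad\Longrightarrow\quad\|\mu_l-\mu\|\to0 .
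\end{equation}
Indeed, $\mu_l(u,\infty)\to\mu(u,\infty)$ for almost every $u>0$, and the integrals of these tails converge to $1$. Scheff\'e's lemma gives the conclusion.

\begin{lemma}\label{lem:moment}
Let $k\ge1$, and suppose that $\mu$ has a finite $k$th moment.
\begin{enumerate}
\item If the moments of orders $1,\dots,k$ of measures $\mu_l$ on $(0,\infty)$ converge to those of $\mu$, then $\limsup_l\|\mu_l-\mu\|\le r_k(\mu)$.
\item If $0<\eps<r_k(\mu)$, then there is a histogram $\zeta$ with the same moments of orders $1,\dots,k$ as $\mu$, such that $\|\zeta-\mu\|>\eps$ and $\zeta-\mu$ has bounded support.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
Let $v(z)=(z,\dots,z^k)$, and let $\mathcal C$ be the convex cone generated by $\{v(z):z>0\}$. The vector $\mathbf b=\int v\,d\mu$ lies in the closure of $\mathcal C$.

\emph{Interior case.} Suppose that $\mathbf b$ is interior to $\mathcal C$, as always happens for $k=1$. Fix $t\in(0,1)$.

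For (1), the vectors $\mathbf b-(1-t)\int v\,d\mu_l$ tend to the interior point $t\mathbf b$. For large $l$ they equal $\int v\,d\beta_l$ for finitely supported measures $\beta_l\ge0$. The measure $(1-t)\mu_l+\beta_l$ then has moment vector exactly $\mathbf b$, and its distance from $\mu_l$ is at most $2t+o(1)$. So $\limsup_l\|\mu_l-\mu\|\le r_k(\mu)+2t$. Let $t\to0$.

For (2), take $\mu'$ with moment vector $\mathbf b$ and $\|\mu'-\mu\|>\eps$. In the same way, for large $l$ there is a finitely supported $\beta_l\ge0$ such that
\[
\zeta=\mu|_{(l,\infty)}+(1-t)\mu'|_{(0,l]}+\beta_l
\]
has moment vector $\mathbf b$, and $\|\zeta-\mu'\|\le2t+o(1)$. Choose $t$ small and then $l$ large.

\emph{Boundary case.} Otherwise $k\ge2$, and a supporting hyperplane gives a nonzero polynomial $P$ of degree at most $k-1$ with $P\ge0$ on $[0,\infty)$ and $\int zP\,d\mu=0$. Let $\mu_l$ be as in (1). The measures $z\,d\mu_l$ have bounded moments through order $k-1$, so they are tight on $[0,\infty)$. Any weak limit point $\sigma$ has the same moments of orders $0,\dots,k-2$ as $z\,d\mu$. By Fatou's lemma it also satisfies $\int P\,d\sigma=0$.

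Both $\sigma$ and $z\,d\mu$ are thus carried by the zeros of $P$, of which there are at most $k-1$. The Vandermonde system forces $\sigma=z\,d\mu$. By \eqref{eq:scheffe}, $\|\mu_l-\mu\|\to0$, which proves (1). Applied to constant sequences, this also shows that $r_k(\mu)=0$, so (2) is vacuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shape}(i)]
\emph{Sufficiency.} Choose $\eps'$ with $r_k(\mu)<\eps'<\eps$. By Lemma \ref{lem:moment}(1), there is $\theta\in(0,\eps-\eps')$ with the following property. Every measure whose moments of orders $1,\dots,k$ are within $\theta$ of those of $\mu$ lies within distance $\eps'$ of $\mu$.

Let $N=\lceil BK^{1-1/k}\rceil$, and take $K$ so large that $\lambda=N/K\le1$. Then $K\lambda^j\ge B^k$ for $j\le k$. Write any histogram compatible with $p^{[K]}$ at size $N$ as $\zeta^{[K]}$. By Lemma \ref{lem:round} and \eqref{eq:scaled},
\[
\Big|\Big(\int z^je^{-\lambda z}\,d\zeta\Big)^{1/2}-\Big(\int z^je^{-\lambda z}\,d\mu\Big)^{1/2}\Big|\le242\,j\sqrt{j!}\,B^{-k/2},\qquad1\le j\le k .
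\]
Choose $B$ large and then $K$ large. Since $\lambda\to0$, the moments of orders $1,\dots,k$ of $e^{-\lambda z}\zeta$ are within $\theta$ of those of $\mu$, uniformly in $\zeta$. Hence $\|e^{-\lambda z}\zeta-\mu\|\le\eps'$. Also,
\[
\|\zeta-e^{-\lambda z}\zeta\|=1-\int ze^{-\lambda z}\,d\zeta\le\theta .
\]
Therefore $\omega_N(p^{[K]})\le\eps'+\theta+o(1)<\eps$ for large $K$, and Theorem \ref{thm:main}(i) applies.

\emph{Necessity.} Let $\eps<r_{k-1}(\mu)$, and take $\zeta$ from Lemma \ref{lem:moment}(2) at order $k-1$. Then $\Delta=\zeta-\mu$ is supported in some interval $(0,R]$, and its moments of orders $1,\dots,k-1$ vanish. For $j\ge1$, the Taylor series of $\pi_j(x)$ has no constant term. The absolute values of the coefficients of $x^l$, summed over $j$, total at most $2^l/l!$. For $\lambda\le1$, therefore,
\[
\sum_{j\ge1}\Big|\int\pi_j(\lambda z)\,d\Delta\Big|\le\sum_{l\ge k}\frac{(2\lambda)^l}{l!}\int z^l\,d|\Delta|\le\frac{2e^{2R}}{R}\,\lambda^k .
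\]
So \eqref{eq:criterion} holds for $n=\lfloor cK^{1-1/k}\rfloor$ with a small enough $c>0$. Lemma \ref{lem:lower} completes the proof.
\end{proof}

\begin{remark}
Suppose that $\mu$ consists of exactly $s$ atoms. A nonzero polynomial that is nonnegative on $(0,\infty)$ and vanishes at these atoms has degree at least $2s$, and degree $2s$ is attained. Order $2s+1$ is thus a boundary case, so $r_{2s+1}(\mu)=0$. Order $2s$ is an interior case, in which a small atom can be placed at any new point without changing the moments, so $r_{2s}(\mu)>0$. For small fixed $\eps$ the sample size is $\Theta(K^{2s/(2s+1)})$. The case $s=1$ recovers the exponent of \cite{batucanonne,dks}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:shape}(ii): Determinacy}
\label{subsec:shape-ii}

\begin{proof}[Proof of Theorem \ref{thm:shape}(ii)]
By part (i), the first condition is equivalent to $r_k(\mu)\to0$.

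Suppose that $z\,d\mu$ is determined by its moments. Choose histograms $\mu_k$ that match the moments of $\mu$ of orders $1,\dots,k$ and satisfy $\|\mu_k-\mu\|\ge r_k(\mu)/2$. The probability measures $z\,d\mu_k$ are tight on $[0,\infty)$, and every limit point has the moments of $z\,d\mu$. So they converge weakly to $z\,d\mu$, and \eqref{eq:scheffe} gives $r_k(\mu)\to0$.

Conversely, let $\sigma\ne z\,d\mu$ be a probability measure on $[0,\infty)$ with the same moments. Put $\mu'=z^{-1}\sigma|_{(0,\infty)}$. Then $\mu'\ne\mu$, since equality would force $\sigma(\{0\})=0$ and $\sigma=z\,d\mu$. Every moment of positive integer order of
\[
\mu_l=\mu'+l\,\sigma(\{0\})\,\delta_{1/l}
\]
converges to the corresponding moment of $\mu$. By Lemma \ref{lem:moment}(1) and Fatou's lemma,
\[
r_k(\mu)\ge\liminf_l\|\mu_l-\mu\|\ge\|\mu'-\mu\|>0\qquad\text{for every }k .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:shape}(iii): The rate $K/\ln K$}
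\label{subsec:shape-iii}

\subsubsection{Sufficiency}
~\\
Let $p$ have at most $K$ letters, and let $\nu$ be compatible with $p$ at size $N$. Put $\Delta=\nu_p-\nu$ and $\tau=\eps/(4K)$. Define $f$ by $f(0)=0$ and $f'(u)=\mathbf 1\{u>\tau,\ \Delta(u,\infty)>0\}$. Since $\Delta(u,\infty)\le K$, identity \eqref{eq:half} and Lemma \ref{lem:heavy} give
\[
\|\Delta\|\le2K\tau+2\int f\,d\Delta\le\frac\eps2+C\sqrt{\frac{K}{\eps N\ln N}}+CN^{-1/8}.
\]
For $N=\lceil BK/\ln K\rceil$ with $B$ large and then $K$ large, the right side is below $\eps$. Theorem \ref{thm:main}(i) gives the upper bound.

\subsubsection{Necessity}
~\\
The perturbation is the one that underlies Krein's indeterminacy criterion \cite{akhiezer}. It uses the following facts about the Hardy space $H^1$ of the upper half-plane \cite[Ch.~II]{garnett}. If $W\ge0$ is integrable on $\mathbb R$ and $\int(1+t^2)^{-1}\ln W(t)\,dt>-\infty$, then there is a unique outer function $O\in H^1$ with $O(i)>0$ and $|O(t)|=W(t)$ almost everywhere. It satisfies
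\begin{equation}\label{eq:hardy}
\int e^{i\xi t}O(t)\,dt=0\quad(\xi\ge0),\qquad\int|O(t+iv)|\,dt\le\int W\quad(v>0).
\end{equation}
Moreover, $O(\cdot+iv)\to O$ in $L^1$ as $v\downarrow0$, and $O$ is bounded on every half-plane $\{\operatorname{Im}\ge v\}$ with $v>0$.

Take $W(t)=|t|\,\varrho(a+t^2)$, which qualifies by \eqref{eq:krein}. The image of $W\,dt$ under $t\mapsto a+t^2$ is $\mu|_{(a,\infty)}$. Thus $\int W\le1$ and $\int t^2W\le1$. Since $W$ is even, uniqueness gives $O(-t)=\overline{O(t)}$.

Put $g(t)=\operatorname{Re}\big(e^{it}O(t)\big)$. This function is even and satisfies $|g|\le W$. It is not zero, because $e^{it}O$ and its complex conjugate have disjointly supported Fourier transforms. Let $\Delta$ be the image of $g\,dt$ under $t\mapsto a+t^2$. Then $\Delta\ne0$ and $|\Delta|\le\mu$. The first identity in \eqref{eq:hardy} and its second derivative at $\xi=1$ give $\int z\,d\Delta=0$. Hence $\zeta=\mu+\Delta$ is a histogram. Set $\eps_0(\mu)=\|\Delta\|>0$.

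For real $t$ and $v$,
\[
\sum_{j\ge0}\big|\pi_j\big(\lambda(a+(t+iv)^2)\big)\big|\le e^{-\lambda(a+t^2-v^2)}\,e^{\lambda(a+t^2+v^2)}=e^{2\lambda v^2}.
\]
The integral $\int\pi_j(\lambda z)\,d\Delta$ is the real part of $\int\pi_j(\lambda(a+t^2))e^{it}O(t)\,dt$. The first factor is entire and has Gaussian decay in every horizontal strip. So the line of integration may be moved to height $v=1/(4\lambda)$. By \eqref{eq:hardy},
\[
\sum_{j\ge1}\Big|\int\pi_j(\lambda z)\,d\Delta\Big|\le e^{2\lambda v^2-v}=e^{-1/(8\lambda)} .
\]
Thus \eqref{eq:criterion} holds for $n=\lfloor K/(8C_0\ln K)\rfloor$. Lemma \ref{lem:lower} gives $n^*(p^{[K]},\eps)=\Omega(K/\ln K)$ for every $\eps<\eps_0(\mu)$. This completes the proof of Theorem \ref{thm:shape}. \qed

\section{Conclusion}
\label{sec:conclusion}

At fixed accuracy, goodness-of-fit testing across disparate alphabets is governed by the expected frequencies of frequencies. One test based on them matches the best test for each reference and each family, up to an absolute factor in the sample size and a vanishing additive term in the radius. For a fixed shape and an accuracy that is not a threshold, the least order $k$ that characterizes the shape, when it exists, gives the exponent $1-1/k$ of the sample size.

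Some questions remain. Constant-factor optimality is not proved for radii below $1/\sqrt{\ln n}$ when the reference places substantial mass on letters heavier than $1/n$. In that range Theorem \ref{thm:main}(iv) loses a polynomial factor in the inverse slack. Theorem \ref{thm:shape} does not settle the threshold accuracies $\eps=r_k(\mu)$, and it does not give the exact order at small $\eps$ for indeterminate shapes that fail Krein's condition. Finally, the constants are conservative, and calibrating the test for moderate samples requires separate study.

\begin{thebibliography}{99}

\bibitem{shannon} C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, pp.~379--423, 1948.

\bibitem{zzhang} Z.~Zhang, ``Generalized mutual information,'' \emph{Stats}, vol.~3, no.~2, 2020, arXiv:1907.05484.

\bibitem{jzhang} J.~Zhang, ``Necessary and sufficient conditions for characterizing finite discrete distributions with generalized Shannon's entropy,'' arXiv:2511.02955, 2025.

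\bibitem{gao} C.~Gao, ``Goodness-of-fit tests for random partitions via symmetric polynomials,'' arXiv:1709.04606, 2017.

\bibitem{batucanonne} T.~Batu and C.~L. Canonne, ``Generalized uniformity testing,'' in \emph{Proc. FOCS}, 2017, arXiv:1708.04696.

\bibitem{dks} I.~Diakonikolas, D.~M. Kane, and A.~Stewart, ``Sharp bounds for generalized uniformity testing,'' in \emph{Proc. NeurIPS}, 2018, arXiv:1709.02087.

\bibitem{unseen} G.~Valiant and P.~Valiant, ``Estimating the unseen: Improved estimators for entropy and other properties,'' \emph{J. ACM}, vol.~64, no.~6, 2017.

\bibitem{hjw} Y.~Han, J.~Jiao, and T.~Weissman, ``Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance,'' in \emph{Proc. COLT}, 2018.

\bibitem{linear} G.~Valiant and P.~Valiant, ``The power of linear estimators,'' in \emph{Proc. FOCS}, 2011.

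\bibitem{pml} J.~Acharya, H.~Das, A.~Orlitsky, and A.~T. Suresh, ``A unified maximum likelihood approach for estimating symmetric properties of discrete distributions,'' in \emph{Proc. ICML}, 2017.

\bibitem{polywu} Y.~Polyanskiy and Y.~Wu, ``Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens,'' arXiv:1902.05616, 2019.

\bibitem{cw} C.~L. Canonne and K.~Wimmer, ``Identity testing under label mismatch,'' arXiv:2105.01856, 2021.

\bibitem{pvaliant} P.~Valiant, ``Testing symmetric properties of distributions,'' \emph{SIAM J. Comput.}, vol.~40, no.~6, pp.~1927--1968, 2011.

\bibitem{vvidentity} G.~Valiant and P.~Valiant, ``An automatic inequality prover and instance optimal identity testing,'' \emph{SIAM J. Comput.}, vol.~46, no.~1, pp.~429--455, 2017.

\bibitem{tilt} ``Tilt and hide: Instance-optimal identity testing at every distance and confidence level,'' arXiv:2612.38951, 2026.

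\bibitem{cdvv} S.-O. Chan, I.~Diakonikolas, G.~Valiant, and P.~Valiant, ``Optimal algorithms for testing closeness of discrete distributions,'' in \emph{Proc. SODA}, 2014.

\bibitem{efron} B.~Efron and R.~Thisted, ``Estimating the number of unseen species: How many words did Shakespeare know?'' \emph{Biometrika}, vol.~63, no.~3, pp.~435--447, 1976.

\bibitem{donoho} D.~L. Donoho and R.~C. Liu, ``Geometrizing rates of convergence, II,'' \emph{Ann. Statist.}, vol.~19, no.~2, pp.~633--667, 1991.

\bibitem{rrss} S.~Raskhodnikova, D.~Ron, A.~Shpilka, and A.~Smith, ``Strong lower bounds for approximating distribution support size and the distinct elements problem,'' \emph{SIAM J. Comput.}, vol.~39, no.~3, pp.~813--842, 2009.

\bibitem{ft} M.~F. Freeman and J.~W. Tukey, ``Transformations related to the angular and the square root,'' \emph{Ann. Math. Statist.}, vol.~21, no.~4, pp.~607--611, 1950.

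\bibitem{bh} A.~D. Barbour and P.~Hall, ``On the rate of Poisson convergence,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~95, no.~3, pp.~473--480, 1984.

\bibitem{akhiezer} N.~I. Akhiezer, \emph{The Classical Moment Problem and Some Related Questions in Analysis}. Oliver \& Boyd, 1965.

\bibitem{garnett} J.~B. Garnett, \emph{Bounded Analytic Functions}, rev. 1st~ed. Springer, 2007.

\end{thebibliography}

\end{document}
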